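\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\id}{\mathrm{id}}
\newcommand{\oP}{o_{\P}}
\newcommand{\OP}{O_{\P}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\GCV}{GCV}

\title{Cross-Validated Outcome-Informed Weights Give Efficient\\ ATE Estimation Without a Rate Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Augmented Marginal outcome density Ratio (AMR) estimator of Yang and Evans (2025) estimates the average treatment effect (ATE) by regressing inverse propensity weights on an outcome residual. Its asymptotic normality has been established only when this regression converges faster than $n^{-1/2}$. We remove that requirement for Gaussian kernel ridge regression with a cross-validated penalty. With generalized cross-validation and bounded outcomes, AMR is asymptotically normal and efficient with no rate or consistency assumption on the fitted weights, unless the true weight function is smooth enough to lie in the range of the kernel operator. An example shows that this exception cannot be dropped. The proof rests on a deterministic inequality that holds for every data set, whatever the overlap. If the weights are fitted on a separate fold, the rate $(\log n)^{-1/2}$ suffices. In the Gaussian outcome model with nonzero ATE even this assumption is unnecessary, and $V$-fold cross-validation may be used. The limiting variance is that of augmented inverse propensity weighting. We show that the smaller oracle variance is out of reach for every estimator, apart from countably many points of superefficiency on a least favourable submodel.

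\medskip\noindent\textit{Key words:} causal inference, average treatment effect, kernel ridge regression, cross-validation, semiparametric efficiency, weak overlap.
\end{abstract}

\section{Introduction}

Augmented inverse propensity weighting (AIPW; Robins et al., 1994) is doubly robust and efficient, but a few extreme propensity scores can make it unstable. Building on Taufiq et al.\ (2023), Yang and Evans (2025) replace each inverse propensity weight by its regression on an outcome residual. When this regression is known, the resulting AMR estimator has a smaller variance than AIPW.

In practice the regression is estimated. Yang and Evans use kernel ridge regression (KRR) with a Gaussian kernel, tuned by cross-validation. Their main theorem gives asymptotic normality provided that the fitted weights have $L_2$ error $\oP(n^{-1/2})$. They note that this condition is rarely met. They therefore propose a wider confidence interval, under another high-level condition, and ask for a shorter one.

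In this paper we derive the limit of AMR with cross-validated KRR weights and dispense with the rate condition. Plug-in estimators usually need undersmoothing, because a penalty chosen for prediction leaves too much bias. The univariate Gaussian kernel behaves differently. For any design in a given bounded interval, halving the penalty adds only a bounded number of degrees of freedom. Cross-validation therefore keeps lowering the penalty until the residuals are orthogonal to smooth functions, up to an error of the size of one standard error. Unless the true weights are exceptionally smooth, the part of this error that affects AMR is of smaller order still.

Section~\ref{sec:bg} gives the set-up and reviews earlier work. Section~\ref{sec:method} defines the estimator and states the finite-sample inequality. Section~\ref{sec:asy} contains the main result, Theorem~\ref{thm:main}, followed by the results for held-out weights and $V$-fold cross-validation. It ends by showing that neither the variance nor the confidence interval can be improved to first order. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

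\section{Background}\label{sec:bg}

\subsection{Problem set-up and notation}

We observe $n\ge3$ independent copies of $Z=(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y$. The empirical measure is $\P_n$, and $\|\cdot\|_p$ is the $L_p(\P)$ norm with fitted functions held fixed. Let $\pi(X)=\P(A=1\mid X)$ and $\mu^a(X)=\E[Y\mid A=a,X]$. The target is $\theta=\E[Y^1-Y^0]$.

\begin{assumption}[Identification]\label{ass:id}
We have $0<\pi(X)<1$ and $Y=Y^A$, and $(Y^0,Y^1)$ is independent of $A$ given $X$.
\end{assumption}

Define
\[
h=\frac{A-\pi}{\pi(1-\pi)},\qquad \mu^*=\pi\mu^0+(1-\pi)\mu^1,\qquad Y^*=Y-\mu^*(X),\qquad w^*(Y^*)=\E[h\mid Y^*].
\]
Then $\theta=\E[hY^*]=\E[w^*(Y^*)Y^*]$. Whatever the overlap, $|h|\ge1$ and $\E[\,|h|\mid X]=2$.

The data are split into a fixed number $K\ge 2$ of equal folds $D_k$, with empirical measures $\P^{(k)}$. On each fold we compute $\hat h$, $\hat\mu^*$ and $\hat Y^*$ from estimates $(\hat\pi,\hat\mu^0,\hat\mu^1)$ fitted without that fold. We abbreviate
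\[
H_i=\hat h(A_i,X_i),\qquad U_i=\hat Y_i^*,\qquad \hat\theta_{AIPW}=\P_n[HU],\qquad s_n=\big(\P_n[H^2]/n\big)^{1/2}.
\]
The quantity $s_n$ is the natural scale of the standard error of AIPW. For given nuisance estimates, the oracle weight function is $w^{*0}(u)=\E[H\mid U=u]$. Throughout, Assumption~\ref{ass:id} holds, $\E Y^2<\infty$, $0<\hat\pi<1$, and $\mu^a$ and $\hat\mu^a$ are bounded by a constant.

\subsection{The efficiency bound and the oracle variance}

Put $\varphi_{AIPW}=hY^*-\theta$ and $\varphi_{AMR}=w^*(Y^*)Y^*-\theta$. Their variances are the efficiency bound $\sigma^2_{AIPW}$, which we take to be positive, and the oracle variance $\sigma^2_{AMR,0}$. They satisfy
\[
\sigma^2_{AIPW}=\sigma^2_{AMR,0}+\Delta,\qquad \Delta=\Var(\varphi_{AIPW}-\varphi_{AMR})=\E\big[\Var(h\mid Y^*)\,Y^{*2}\big].
\]
The next assumption is the usual one for AIPW. We impose it only where stated.

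\begin{assumption}[Conditions for AIPW]\label{ass:dml}
Both $\pi$ and $\hat\pi$ are bounded away from $0$ and $1$. For $a\in\{0,1\}$, the errors $\|\hat\pi-\pi\|_2$ and $\|\hat\mu^a-\mu^a\|_2$ are $\oP(1)$, and their product is $\oP(n^{-1/2})$.
\end{assumption}

Under Assumption~\ref{ass:dml} we have $s_n\asymp n^{-1/2}$. It is standard (Chernozhukov et al., 2018; Kennedy, 2024) that, on any fold not used to fit the nuisances,
\begin{equation}\label{eq:dml}
\|HU-hY^*\|_2=\oP(1),\qquad \P^{(k)}[HU]=\P^{(k)}[hY^*]+\oP(n^{-1/2}).
\end{equation}
Theorem~3 of Yang and Evans (2025) states that AMR is asymptotically normal with variance $\sigma^2_{AMR,0}$ if, in addition, the fitted weight function $\hat w^*$ satisfies
\begin{equation}\label{eq:old}
\|\hat w^*-w^{*0}\|_2=\oP(n^{-1/2}).
\end{equation}

\subsection{Related work}

We know of no limit theorem for AMR with estimated weights that avoids \eqref{eq:old}. Related methods adapt the weights to a function of the covariates that predicts the outcome (Benkeser et al., 2020; van der Laan et al., 2023; Waagepetersen et al., 2026). They gain precision from structure in the outcome regression and do not condition on the realized outcome.

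The form of our limit is what general theory suggests. An estimated nonparametric component contributes to the influence function (Newey, 1994). Least squares also balances every function in its model space exactly (Robins et al., 2007; Han and Ding, 2026), so a least squares weight regression with an unpenalized linear term reproduces AIPW. The difficulty lies in the penalty, which is chosen from the data and acts on an RKHS that contains no nonzero polynomial (Minh, 2010).

Whether a fit that is good for prediction can be plugged into a functional is the question studied by Bickel and Ritov (2003). For KRR with Sobolev kernels, Tuo and Zou (2024) obtain normal limits for linear functionals under prescribed orders of the penalty and regularity of the design. Qiu et al.\ (2021) prove efficiency of cross-validated data-adaptive series estimators under rate and approximation conditions. Lin and Reimherr (2025) study the prediction error of validated Gaussian KRR. These results do not give the plug-in efficiency of cross-validated Gaussian KRR. Our main theorem needs neither a regular design nor an approximation rate.

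Two of our tools have close antecedents. Belkin (2018) bounds the eigenvalues of smooth kernels uniformly over designs, whereas Lemma~\ref{lem:gap} bounds their \emph{ratios}. Proposition~\ref{prop:opt} applies the classical theory of superefficiency. Its two-point argument goes back to Bahadur (1964), and countability of superefficiency sets appears in Vovk (2009).

\section{Methodology}\label{sec:method}

\subsection{AMR with cross-validated weights}

Fix $\gamma>0$ and let $\kappa(u,v)=\kappa_u(v)=e^{-\gamma(u-v)^2}$. Write $\Hs$ for its RKHS on $\mathbb R$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An orthonormal basis is (Steinwart et al., 2006)
\[
e_j(u)=\{(2\gamma)^j/j!\}^{1/2}u^je^{-\gamma u^2},\qquad j\ge0.
\]
Let $\hat\Sigma=\P_n[\kappa_U\otimes\kappa_U]$ and $\hat b=\P_n[H\kappa_U]$. The minimizer of $\P_n\{H-f(U)\}^2+\lambda\|f\|^2$ is $\hat f_\lambda=(\hat\Sigma+\lambda)^{-1}\hat b$. The generalized cross-validation criterion (Craven and Wahba, 1979) is
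\[
\GCV(\lambda)=\frac{\RSS(\lambda)}{\{1-\df(\lambda)/n\}^2},\qquad
\RSS(\lambda)=\P_n\{H-\hat f_\lambda(U)\}^2,\qquad \df(\lambda)=\tr\hat\Sigma(\hat\Sigma+\lambda)^{-1}.
\]
We search over a grid $\Lambda=\{1,q^{-1},q^{-2},\dots,\lmin\}$, where $q>1$ is fixed and $\lmin\le1/(n\log^3n)$.

\begin{definition}[Cross-validated AMR estimator]
Let $\hat\lambda$ minimize $\GCV$ over $\Lambda$. Set $\hat w^*=\hat f_{\hat\lambda}$ and $\hat\theta_{AMR}=\P_n[\hat w^*(\hat Y^*)\hat Y^*]$.
\end{definition}

This is Definition~1 of Yang and Evans (2025), with their preferred learner and a specific form of cross-validation. Weights fitted on a separate fold are treated in Section~\ref{sec:split}.

\begin{remark}[Bandwidth]
The results below concern a fixed $\gamma$. Theorems~\ref{thm:det}--\ref{thm:gauss} extend to any data-driven choice from a fixed finite set, by applying them to each value, provided that their conditions hold for each value.
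\end{remark}

\subsection{Cross-validation balances the outcome}

\begin{lemma}[Eigenvalue ratios]\label{lem:gap}
Suppose that $|U_i|\le B$ for all $i$, where $B\ge1$. The eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $\hat\Sigma$ satisfy
\[
\nu_{j+r}\le\frac{(2\gamma B^2)^r}{r!}\,\nu_j\qquad(j,r\ge1).
\]
Consequently $\df(\lambda')-\df(\lambda)\le4\lceil2e^2\gamma B^2\rceil\log(\lambda/\lambda')$ whenever $0<\lambda'\le\lambda$.
\end{lemma}

Moving one step down the grid thus costs only a multiple of $B^2s_n^2$ in the complexity term of GCV. At the selected penalty, the gain in fit from that step can be no larger. This leads to the following inequality, which involves no probability.

\begin{theorem}[Finite-sample comparison with AIPW]\label{thm:det}
There is a constant $C$, depending only on $\gamma$ and $q$, such that for every data set
\[
|\hat\theta_{AMR}-\hat\theta_{AIPW}|\le CB^3s_n,\qquad B=\max\{1,|U_1|,\dots,|U_n|\}.
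\]
\end{theorem}

\section{Double robustness and asymptotic normality}\label{sec:asy}

\subsection{Asymptotic properties}

Theorem~\ref{thm:det} gives double robustness without assuming that the weights are consistent. If $\hat\pi$ is bounded away from $0$ and $1$ and $\E Y^6<\infty$, then $B^3s_n=\oP(1)$, so AMR is consistent whenever AIPW is. If $Y$ is also bounded, AMR is root-$n$ consistent whenever AIPW is.

For a limit distribution we need the difference to be $\oP(s_n)$. Let $Q$ be the law of $Y^*$, and define
\[
\Sigma=\E[\kappa_{Y^*}\otimes\kappa_{Y^*}],\qquad b=\E[h\kappa_{Y^*}],\qquad a(t)=\|(\Sigma+t)^{-3/2}b\|.
\]

\begin{definition}[Exceptional weights]
The function $w^*$ is \emph{exceptional} if $w^*(u)=\E[\kappa(u,Y^*)\phi(Y^*)]$ for $Q$-almost every $u$, for some $\phi\in L_2(Q)$.
\end{definition}

This is the smoothness at which ridge regression saturates (Li et al., 2023). Exceptional functions lie in $\Hs$ and extend to entire functions. If $Q$ has infinite support they form a meagre subspace of $L_2(Q)$, being the range of a compact operator. For every other $w^*$, we show that $a(t)\to\infty$ as $t\downarrow0$.

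The nuisance errors enter through
\[
\epsilon_n=\max_{\text{folds}}\big\{\|\hat h-h\|_1+\|\hat\mu^*-\mu^*\|_1\big\}+\E\big[|h|\,\mathbf 1\{|h|>\sqrt n\}\big]+n^{-1/4}.
\]
The last two terms always tend to zero, and Assumption~\ref{ass:dml} implies $\epsilon_n=\oP(1)$.

\begin{theorem}[Asymptotic normality of $\hat\theta_{AMR}$]\label{thm:main}
Suppose that one of the following holds.
\begin{itemize}
\item[\textup{(B)}] $Y$ is bounded, $\epsilon_n=\oP(1)$, and $w^*$ is not exceptional.
\item[\textup{(S)}] $Y$ is sub-Gaussian and, for some $\eta\in(0,1/4]$, $\epsilon_n=\OP(n^{-\eta})$ and $a(t)\ge t^{-\eta}$ for all small $t$.
\end{itemize}
Then $\hat\lambda=\oP(s_n)$ and
\begin{equation}\label{eq:equiv}
\hat\theta_{AMR}=\hat\theta_{AIPW}+\oP(s_n).
\end{equation}
If Assumption~\ref{ass:dml} also holds, then
\begin{equation}\label{eq:clt}
\sqrt n(\hat\theta_{AMR}-\theta)=\sqrt n\,\P_n\varphi_{AIPW}+\oP(1)\rightsquigarrow\mathcal N(0,\sigma^2_{AIPW}),
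\end{equation}
and the interval $\hat\theta_{AMR}\pm z_{1-\alpha/2}\{\P_n(HU-\hat\theta_{AMR})^2/n\}^{1/2}$ has limiting coverage exactly $1-\alpha$.
\end{theorem}

Nothing is assumed about $\hat w^*$. The conditions on $w^*$ only prevent it from being too smooth, and under (B) it may be an arbitrarily rough integrable function. The interval is the one that Yang and Evans (2025, Proposition~6) propose as conservative. Theorem~\ref{thm:gauss} below verifies the growth condition in (S) for Gaussian noise.

\begin{remark}[Weak overlap]
Conclusion \eqref{eq:equiv} allows $\E h^2=\infty$. If $c_n(\hat\theta_{AIPW}-\theta)$ has a limit law, Gaussian or not, and $c_ns_n=\OP(1)$, then $c_n(\hat\theta_{AMR}-\theta)$ has the same limit.
\end{remark}

At nonzero exceptional weights, one explicit term is added to the expansion.

\begin{proposition}[The exceptional case]\label{prop:exc}
\textup{(i)} Suppose that $Y$ is bounded, $\epsilon_n=\oP(1)$, and $w^*\ne0$ is exceptional. Then $\hat\lambda=\OP(s_n)$ and
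\[
\hat\theta_{AMR}=\hat\theta_{AIPW}-\hat\lambda\,\E[\phi(Y^*)Y^*]+\oP(s_n).
\]
\textup{(ii)} There is such a law, with $\pi=1/2$ and known nuisances, for which $\sqrt n(\hat\theta_{AMR}-\theta)$ does not converge to any centred normal distribution.
\end{proposition}

In particular, membership of $w^{*0}$ in the Gaussian RKHS does not ensure a centred normal limit.

\subsection{Weights estimation on a separate fold}\label{sec:split}

We now use the sample splitting in Remark~1 of Yang and Evans (2025). Let $K\ge3$ and read fold indices modulo $K$. For each $k$, fit the nuisances outside $D_k\cup D_{k+1}$, fit and tune $\hat w^*_k$ on $D_{k+1}$, and evaluate on $D_k$:
\[
\tilde\theta_{AMR}=\frac1K\sum_{k=1}^K\P^{(k)}\big[\hat w^*_k(\hat Y^*)\hat Y^*\big].
\]
The weights are now evaluated at new points, so we need some control of their prediction error. It is enough to replace $n$ by $\log n$ in \eqref{eq:old}.

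\begin{theorem}[A logarithmic rate suffices]\label{thm:split}
Let Assumption~\ref{ass:dml} hold, let $Y$ have a Lebesgue density given $(A,X)$, and let $\lmin\ge n^{-c_0}$ for some $c_0$. Suppose that, for every $k$, either
\begin{itemize}
\item \textup{(B)} holds and $\|\hat w^*_k-w^{*0}_k\|_2=\OP\{(\log n)^{-1/2}\}$, or
\item \textup{(S)} holds and $\|\hat w^*_k-w^{*0}_k\|_2=\oP\{(\log n)^{-1}\}$.
\end{itemize}
Then \eqref{eq:clt} and the coverage statement hold for $\tilde\theta_{AMR}$.
\end{theorem}

In the model of Example~1 of Yang and Evans (2025), every condition on the weights can be verified. There we can also use ordinary $V$-fold cross-validation within $D_{k+1}$, with $V\ge2$ fixed, equal parts, squared error loss, and a final refit on all of $D_{k+1}$.

\begin{theorem}[Gaussian outcome model]\label{thm:gauss}
Let $Y\mid A,X\sim\mathcal N(\mu^A(X),\sigma^2)$ with $\sigma>0$. Suppose that $w^*\ne0$, as is the case whenever $\theta\ne0$.

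\textup{(i)} For some $\eta>0$, $a(t)\ge t^{-\eta}$ for all small $t$.

\textup{(ii)} Let Assumption~\ref{ass:dml} hold, let $\epsilon_n=\OP(n^{-\eta'})$ for some $\eta'>0$, and let $\lmin\ge1/(n\log^{c_0}n)$ for some $c_0$. If the penalty is chosen by GCV or by $V$-fold cross-validation, then \eqref{eq:clt} and the coverage statement hold for $\tilde\theta_{AMR}$.
\end{theorem}

\subsection{The variance cannot be improved}

Our limiting variance exceeds the oracle variance by $\Delta$. Estimating the weights restores the term $\P_n[\{h-w^*(Y^*)\}Y^*]$ that knowing them removes. The two limit theorems are compatible because \eqref{eq:old} does not hold.

\begin{corollary}[Failure of the earlier condition]\label{cor:fail}
Suppose that $\Delta>0$. Under the conditions of Theorem~\ref{thm:split} other than the logarithmic rates, or under those of Theorem~\ref{thm:gauss}\textup{(ii)}, condition \eqref{eq:old} cannot hold on every fold.
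\end{corollary}

Note that $\Delta=0$ would require $Y^*$ to determine $A$ on $\{Y^*\neq 0\}$. The next result shows that a different weight learner cannot help.

\begin{proposition}[Optimality]\label{prop:opt}
Let $Y$ be bounded and let $\pi$ be bounded away from $0$ and $1$. Put $d\P_t=(1+t\varphi_{AIPW})\,d\P$, with ATE $\theta_t$. For each $r\in(0,1)$ there is $\delta>0$ such that the following hold for every estimator sequence $T_n$.

\textup{(i)} There are at most countably many $t\in(-\delta,\delta)$ for which $\sqrt n(T_n-\theta_t)\rightsquigarrow\mathcal N(0,v_t)$ under $\P_t$ with $v_t\le r^2\sigma^2_{AIPW}$.

\textup{(ii)} Every open subinterval of $(-\delta,\delta)$ contains a $t$ at which the coverage of $T_n\pm rz_{1-\alpha/2}\sigma_{AIPW}/\sqrt n$ has lower limit less than $1-\alpha$.

If also $Y$ has a density given $(A,X)$ and $\Delta>0$, then $T_n$ attains the oracle normal limit of $\P_t$ for at most countably many $t$ near $0$.
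\end{proposition}

Part (ii) gives a negative answer, to first order, to the question of a shorter interval in the nonparametric model. It requires only pointwise coverage.

\section{Discussion}\label{sec:disc}

Cross-validated Gaussian KRR makes AMR efficient without undersmoothing and without a super-parametric rate. Under our conditions its advantage over AIPW is a finite-sample one. Theorem~\ref{thm:det} leaves room for large gains when $s_n$ is large relative to $\theta$. Shrinkage towards zero is one possible source of such gains: in the synthetic study of Yang and Evans, $\theta=5$, and the reported bias of AMR at $n=400$ ranges from $-3.11$ to $-4.61$.

Several cases remain open. Our limit theorems concern one learner and bounded or sub-Gaussian outcomes, while the theorem under \eqref{eq:old} is stated for any learner and square-integrable outcomes. We treat $V$-fold cross-validation only with Gaussian noise. We do not cover weights fitted on the same observations as the nuisances. When $w^*=0$ we have the bound of Theorem~\ref{thm:det} but no limit law.

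\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R.~R. (1964). On Fisher's bound for asymptotic variances. \emph{Ann.\ Math.\ Statist.} 35.

Belkin, M. (2018). Approximation beats concentration? An approximation view on inference with smooth radial kernels. \emph{COLT}.

Benkeser, D., Cai, W. and van der Laan, M.~J. (2020). A nonparametric super-efficient estimator of the average treatment effect. \emph{Statist.\ Sci.} 35.

Bickel, P.~J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann.\ Statist.} 31.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom.\ J.} 21.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. \emph{Numer.\ Math.} 31.

Han, F. and Ding, P. (2026). Imputation is all you need. arXiv:2609.38692.

Kennedy, E.~H. (2024). Semiparametric doubly robust targeted double machine learning: a review. In \emph{Handbook of Statistical Methods for Precision Medicine}.

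Li, Y., Zhang, H. and Lin, Q. (2023). On the saturation effect of kernel ridge regression. \emph{ICLR}.

Lin, H. and Reimherr, M. (2025). Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870.

Minh, H.~Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. \emph{Constr.\ Approx.} 32.

Newey, W.~K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62.

Qiu, H., Luedtke, A. and Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. \emph{Bernoulli} 27.

Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J.\ Amer.\ Statist.\ Assoc.} 89.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statist.\ Sci.} 22.

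Steinwart, I., Hush, D. and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans.\ Inform.\ Theory} 52.

Taufiq, M.~F., Doucet, A., Cornish, R. and Ton, J.-F. (2023). Marginal density ratio for off-policy evaluation in contextual bandits. \emph{NeurIPS}.

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Vovk, V. (2009). Superefficiency from the vantage point of computability. \emph{Statist.\ Sci.} 24.

Waagepetersen, A., Risom, A., Hansen, N.~R. and Lundborg, A.~R. (2026). Outcome-adapted automatic debiased machine learning. arXiv:2607.03351.

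Yang, L. and Evans, R.~J. (2025). Outcome-informed weighting for robust ATE estimation. arXiv:2503.15989.
\par}

\appendix
\section{Main proofs}

Constants $C$ and $c$ may change from line to line. In Sections~A.1 and~A.2 they depend only on $\gamma$ and $q$. We write w.h.p.\ for ``with probability tending to one''. We use $\|\kappa_u\|=1$, $\|\kappa_u-\kappa_v\|\le\sqrt{2\gamma}\,|u-v|$, and the Poisson tail bound
\begin{equation}\label{eq:poi}
\sum_{j\ge d}e_j(u)^2\le\min\{1,(2\gamma u^2)^d/d!\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gap}}

For $f=\sum_{i\ge0}c_ie_{i+r}$, define
\[
Df(u)=u^{-r}f(u)=\sum_{i\ge0}c_i\Big\{\frac{(2\gamma)^r\,i!}{(i+r)!}\Big\}^{1/2}e_i(u).
\]
Then $\|Df\|^2\le(2\gamma)^r\|f\|^2/r!$. Those $f$ for which $Df$ is orthogonal to the first $j-1$ eigenvectors of $\hat\Sigma$ form a subspace of $\Hs$ of codimension at most $r+j-1$. On this subspace,
\[
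\langle f,\hat\Sigma f\rangle=\P_nf^2\le B^{2r}\P_n(Df)^2\le B^{2r}\nu_j\|Df\|^2\le\frac{(2\gamma B^2)^r}{r!}\nu_j\|f\|^2 .
\]
The Courant--Fischer theorem gives the first claim.

Take $r=\lceil2e^2\gamma B^2\rceil$. Since $r!\ge(r/e)^r$, we have $\nu_{j+r}\le\nu_j/2$. The eigenvalues therefore split into $r$ sequences, each of which at least halves at every step. Summing over the positive eigenvalues,
\[
-\lambda\df'(\lambda)=\sum_j\frac{\lambda\nu_j}{(\nu_j+\lambda)^2}\le\sum_j\min\Big(\frac{\nu_j}\lambda,\frac\lambda{\nu_j}\Big)\le4r .
\]
Integration with respect to $\log\lambda$ gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

Write $\id(u)=u$ and $I(g)=\P_n[\{H-\hat w^*(U)\}g(U)]$, so that $I(\id)=\hat\theta_{AIPW}-\hat\theta_{AMR}$. For $g\in\Hs$,
\[
I(g)=\langle\rho,g\rangle,\qquad \rho=\hat b-\hat\Sigma\hat w^*=\hat\lambda\hat w^*.
\]
Comparing the ridge objective with its value at zero gives
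\begin{equation}\label{eq:zero}
\RSS(\lambda)+\lambda\|\hat f_\lambda\|^2\le ns_n^2 .
\end{equation}

\emph{Step 1: expansion of the identity.} We have $\id=\sum_{l\ge0}\psi_l$ pointwise, where $\psi_l(u)=\gamma^lu^{2l+1}e^{-\gamma u^2}/l!$ is a multiple of $e_{2l+1}$. Put $g_L=\sum_{l<L}\psi_l$ and $L_0=\lceil e^2\gamma B^2\rceil$. Then
\[
\|\psi_l\|^2=\frac{2l+1}{2\gamma}\binom{2l}{l}4^{-l}\le\frac{2l+1}{2\gamma},\qquad \|g_L\|\le CL,\qquad \sup_{|u|\le B}|\psi_l(u)|\le Be^{-l}\quad(l\ge L_0).
\]
Take $L=L_0+\lceil\log n\rceil$ and apply the Cauchy--Schwarz inequality to $I(\id-g_L)$. However the penalty is chosen, this gives
\begin{equation}\label{eq:crude}
|I(\id)|\le C(B^2+\log n)\|\rho\|+2Bs_n/\sqrt n .
\end{equation}
By \eqref{eq:zero}, $\|\rho\|^2\le n\hat\lambda s_n^2$. Hence
\begin{equation}\label{eq:floor}
|I(\id)|\le Cs_n(B^2+\log n)/\log^{3/2}n\qquad\text{if }\hat\lambda=\lmin .
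\end{equation}
This proves the theorem in that case. For the rest of this section, let $\hat\lambda\ne\lmin$.

\emph{Step 2: the consequence of minimizing GCV.} We claim that, for every $t\in[1/n,1]$,
\begin{equation}\label{eq:key}
\|(\hat\Sigma+t)^{-1/2}\rho\|^2\le CB^2s_n^2\{1+\log_+(\hat\lambda/t)\}.
\end{equation}
Let $\lambda'$ be the largest grid point not exceeding $\min(t,\hat\lambda/q)$. Then $\hat\lambda/\lambda'\le q\max(1,\hat\lambda/t)$. Put $\omega=1-\lambda'/\hat\lambda\in[1-1/q,1]$. The resolvent identity gives $g:=\hat f_{\lambda'}-\hat w^*=\omega(\hat\Sigma+\lambda')^{-1}\rho$. Therefore
\begin{align*}
\RSS(\hat\lambda)-\RSS(\lambda')=2\langle\rho,g\rangle-\langle g,\hat\Sigma g\rangle
&\ge(2\omega-\omega^2)\langle\rho,(\hat\Sigma+\lambda')^{-1}\rho\rangle\\
&\ge(1-1/q)\|(\hat\Sigma+t)^{-1/2}\rho\|^2 .
\end{align*}
Let $d'=\df(\lambda')-\df(\hat\lambda)$. The inequality $\GCV(\hat\lambda)\le\GCV(\lambda')$ reads $\RSS(\lambda')\ge\RSS(\hat\lambda)[1-d'/\{n-\df(\hat\lambda)\}]^2$. Thus
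\[
\RSS(\hat\lambda)-\RSS(\lambda')\le\frac{2d'\RSS(\hat\lambda)}{n-\df(\hat\lambda)}\le\frac{2d'}n\GCV(\hat\lambda)\le\frac{2d'}n\GCV(1)\le8d's_n^2,
\]
where we used $\df(1)\le\tr\hat\Sigma=1$. Lemma~\ref{lem:gap} now gives \eqref{eq:key}.

\emph{Step 3: conclusion.} For $L_0\le l\le\log n$, apply \eqref{eq:key} with $t=e^{-l}$:
\[
|I(\psi_l)|\le\|(\hat\Sigma+t)^{-1/2}\rho\|\,(\P_n\psi_l^2+t\|\psi_l\|^2)^{1/2}\le CB^2s_nle^{-l/2}.
\]
For $l\ge L_0$ with $l>\log n$, \eqref{eq:zero} gives $|I(\psi_l)|\le\sqrt n\,s_nBe^{-l}\le Bs_ne^{-l/2}$. Hence
\begin{equation}\label{eq:tail}
|I(\id)-I(g_L)|\le CB^2s_nLe^{-L/2}\qquad(L\ge L_0).
\end{equation}
At $t=1$, \eqref{eq:key} gives $\|\rho\|\le CBs_n$, so $|I(g_{L_0})|\le CB^3s_n$. Together with \eqref{eq:tail}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: two further inequalities.} Let $\hat\lambda\ne\lmin$, $t\in[1/n,1]$ and $L\ge L_0$. Split $g_L=\hat\Sigma(\hat\Sigma+t)^{-1}g_L+t(\hat\Sigma+t)^{-1}g_L$. The inner product of the first part with $\rho$ is $\hat\lambda\hat c_{t,L}$, where
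\[
\hat c_{t,L}=\langle\hat b-\rho,(\hat\Sigma+t)^{-1}g_L\rangle,\qquad|\hat c_{t,L}|\le CL\|\hat b\|/t .
\]
The bound holds because $\hat b-\rho=\hat\Sigma(\hat\Sigma+\hat\lambda)^{-1}\hat b$. The inner product of the second part with $\rho$ is at most $\sqrt t\,\|g_L\|\,\|(\hat\Sigma+t)^{-1/2}\rho\|$ in absolute value. By \eqref{eq:key} and \eqref{eq:tail},
\begin{equation}\label{eq:exp}
|I(\id)-\hat\lambda\hat c_{t,L}|\le CB^2Ls_n\big\{\sqrt{t\log(e/t)}+e^{-L/2}\big\}.
\end{equation}
Next put $\hat a(t)=\|(\hat\Sigma+t)^{-3/2}\hat b\|$. For every $\nu\ge0$ we have $\hat\lambda/(\nu+\hat\lambda)\ge\min(\hat\lambda,t)/(\nu+t)$. So \eqref{eq:key} also gives
\begin{equation}\label{eq:pen}
\min(\hat\lambda,t)\,\hat a(t)\le CBs_n\{1+\log_+(\hat\lambda/t)\}^{1/2}.
\end{equation}

\emph{Step 2: convergence of the empirical quantities.} We show that
\begin{equation}\label{eq:lln}
\|\hat\Sigma-\Sigma\|+\|\hat b-b\|+s_n=\OP(\epsilon_n).
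\end{equation}
Replacing $(H,U)$ by $(h,Y^*)$ changes each of $\hat\Sigma$, $\hat b$ and $s_n$ by at most
\[
C\,\P_n\big[|H-h|+|h|\,|\hat\mu^*-\mu^*|\big].
\]
This is $\OP(\epsilon_n)$, by the conditional Markov inequality on each fold and $\E[\,|h|\mid X]=2$. After the replacement, $\hat\Sigma-\Sigma$ is $\OP(n^{-1/2})$ in Hilbert--Schmidt norm. For $\hat b$ and $s_n$, split $h$ according to whether $|h|\le\sqrt n$. The small part has second moment at most $2\sqrt n$ and contributes $\OP(n^{-1/4})$. The large part contributes $\OP(\E[|h|\mathbf 1\{|h|>\sqrt n\}])$. This proves \eqref{eq:lln}.

\emph{Step 3: if $a(0+)<\infty$, then $w^*$ is exceptional.} By the spectral theorem, $b=\Sigma^{3/2}v$ for some $v\in\Hs$. Let $S:\Hs\to L_2(Q)$ be the inclusion. Since $\Sigma=S^*S$, the operators $\Sigma^{1/2}$ and $S^*$ have the same range. Thus $f=\Sigma^{1/2}v$ equals $\E[\phi(Y^*)\kappa_{Y^*}]$ for some $\phi\in L_2(Q)$. The equation $b=\Sigma f$ says that the finite signed measure $(w^*-f)\,dQ$ has zero convolution with a Gaussian. Taking Fourier transforms gives $w^*=f$, $Q$-almost everywhere. The same argument shows that $b\ne0$ whenever $w^*\ne0$.

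\emph{Step 4: conclusion.} In both cases $B=\OP(\sqrt{\log n})$, and $s_n\ge n^{-1/2}$. By \eqref{eq:floor}, both $I(\id)$ and $\hat\lambda$ are $\oP(s_n)$ on the event $\hat\lambda=\lmin$. We work on its complement.

Under (B), $B$ is bounded. For fixed $t$, \eqref{eq:lln} gives $\hat a(t)\to a(t)>0$ and $s_n\to0$ in probability. So \eqref{eq:pen} first excludes $\hat\lambda>t$ and then gives
\begin{equation}\label{eq:lam}
\hat\lambda\le Cs_n/a(t)\quad\text{w.h.p.},
\end{equation}
with $C$ independent of $t$. Since $a(0+)=\infty$, we obtain $\hat\lambda=\oP(s_n)$. Hence $\hat\lambda\hat c_{t,L}=\oP(s_n)$ for fixed $t$ and $L$. The right side of \eqref{eq:exp} becomes an arbitrarily small multiple of $s_n$ on taking $L$ large and then $t$ small. This proves \eqref{eq:equiv}.

Under (S), put $t_n=n^{-\eta/4}$. The resolvent identity gives $\|(\hat\Sigma+t)^{-3}-(\Sigma+t)^{-3}\|\le3t^{-4}\|\hat\Sigma-\Sigma\|$. Therefore $\hat a(t_n)^2-a(t_n)^2=\OP(t_n^{-4}\epsilon_n)=\OP(1)$, and
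\begin{equation}\label{eq:agrow}
\hat a(t_n)\ge n^{\eta^2/4}/2\quad\text{w.h.p.}
\end{equation}
As $s_n=\OP(n^{-\eta})$, \eqref{eq:pen} excludes $\hat\lambda>t_n$ and gives $\hat\lambda=\OP(s_nn^{-\eta^2/8})$. Now \eqref{eq:equiv} follows from \eqref{eq:exp} with $t=n^{-\eta^2/16}$ and $L=L_0+\lceil\log n\rceil$.

Under Assumption~\ref{ass:dml}, \eqref{eq:dml} yields \eqref{eq:clt} and the consistency of the variance estimator. \qed

\subsection{Proof of Proposition~\ref{prop:exc}}

(i) The event $\hat\lambda=\lmin$ is handled as above. Since $b\ne0$, \eqref{eq:lam} still holds, so $\hat\lambda=\OP(s_n)$. Let $f=S^*\phi$. Then $b=\Sigma f$ and $f\perp\ker\Sigma$. Because $\|\rho\|\le Cs_n$, we have $\hat c_{t,L}\to\langle(\Sigma+t)^{-1}\Sigma f,g_L\rangle$ in probability. As $t\downarrow0$ this limit tends to $\langle f,g_L\rangle=\E[\phi(Y^*)g_L(Y^*)]$, which tends to $\E[\phi(Y^*)Y^*]$ as $L\to\infty$. The claim follows from \eqref{eq:exp}.

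(ii) Choose distinct points $y_j\in[0,1]$ and put $p_1=1$. Given $p_1,\dots,p_J$, let $\nu^{(J)}\in(0,p_J]$ be the least eigenvalue of $(\sqrt{p_ip_j}\,\kappa(y_i,y_j))_{i,j\le J}$. Set
\[
n_J=\lceil(\nu^{(J)})^{-2}\rceil,\qquad p_{J+1}=\min\{p_J/2,\,1/(Jn_J)\}.
\]
Let $\P(Y=y_j)\propto p_j$, with no covariates, and let $U=Y-\E Y$. Take $\phi(u)=c(u-c')$ and $w(u)=\E[\kappa(u,U)\phi(U)]$. Choose $c'$ so that $\E w(U)=0$, and then $c>0$ so that $|w|\le1$. Finally set $\P(A=1\mid Y)=1/2+w(U)/4$. Then $\pi=1/2$, $H=\pm2$, $Y^*=U$, $w^*=w$, and $\E[\phi(U)U]=c\Var Y>0$.

Let $n=n_J$ with $J\to\infty$. The probability of observing some $y_j$ with $j>J$ is at most $2/J$. By Chebyshev's inequality, the empirical frequency of each $y_j$, $j\le J$, lies in $[p_j/4,3p_j/2]$, except with total probability at most $16/(np_J)\le16p_J$. So w.h.p.\ $\hat\Sigma$ has rank $J$, and its least positive eigenvalue satisfies $\nu_J\asymp n^{-1/2}$.

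Let $z_1,\dots,z_J$ be the coefficients of $H$ on the eigenvectors of $G=(\kappa(U_i,U_{i'})/n)_{i,i'}$ with positive eigenvalues, normalized in $L_2(\P_n)$. Put $W=\sum_jz_j^2/\nu_j^2$. At the sample points, $H=G\phi+v(U)+\zeta$, where $v=(\P-\P_n)[\phi(U)\kappa_U]$ and $\zeta=H-w(U)$. The first two terms contribute at most $C$ and $\|v\|\nu_J^{-1/2}=\oP(1)$ to $W^{1/2}$. Given the $U_i$, the contribution of $\zeta$ has second moment at most $(4/n)\sum_j\nu_j^{-2}\le C/(n\nu_J^2)$, by Lemma~\ref{lem:gap}. Hence $W=\OP(1)$.

The projection of $\zeta$ on these eigenvectors has squared norm $\OP(J/n)$, and $|w|\le1$. So w.h.p.\ $\RSS(\lambda)\ge4-\sum_jz_j^2\ge2$ for all $\lambda$. With $x_j=\nu_j/(\nu_j+\lambda)$ and $\lambda\le\nu_J$,
\[
\frac\lambda2\frac{d}{d\lambda}\log\GCV(\lambda)=\frac{\sum_jz_j^2x_j(1-x_j)^2}{\RSS(\lambda)}-\frac{\sum_jx_j(1-x_j)}{n-\df(\lambda)}\le\frac{\lambda^2W}2-\frac\lambda{4n\nu_J}.
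\]
Thus GCV is strictly decreasing below $\lambda_*=\min\{\nu_J,1/(2n\nu_JW)\}$, and $\hat\lambda\ge\lambda_*/q$. It follows that $\sqrt n\hat\lambda$ is bounded away from zero in probability, and it is tight by (i). Along $n_J$, every subsequential limit of $\sqrt n(\hat\theta_{AMR}-\theta)$ is therefore a centred normal variable minus a strictly positive one. Such a variable cannot have mean zero. \qed

\subsection{Proof of Theorem~\ref{thm:split}}

Conditional expectation is not continuous in the conditioning variable in general. The density assumption provides the continuity that we need.

\begin{lemma}\label{lem:cont}
Let $Y$ have a density given $(A,X)$. Let $h_j(A,X)\to h$ and $\mu_j(X)\to\mu^*$ in $L_1(\P)$, with all these functions bounded by $M$. Let $\P'_j$ be laws with $\|d\P'_j/d\P-1\|_\infty\to0$, and let $w_j$ be the regression of $h_j$ on $V_j=Y-\mu_j(X)$ under $\P'_j$. Then $\|w_j(V_j)V_j-w^*(Y^*)Y^*\|_2\to0$.
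\end{lemma}

\begin{proof}
Take versions of $w_j$ and $w^*$ bounded by $M$. Let $p_j$ be the density of $V_j$ under $\P'_j$, and $p_*$ that of $Y^*$. Up to errors that vanish in $L_1(du)$,
\[
p_j(u)=\E\,p(u+\mu_j\mid A,X),\qquad (w_jp_j)(u)=\E[h_j\,p(u+\mu_j\mid A,X)].
\]
Translation is continuous in $L_1(du)$. By dominated convergence, $p_j\to p_*$ and $w_jp_j\to w^*p_*$ in $L_1(du)$. Hence $\int|w_j-w^*|\,p_j\to0$.

For any bounded Lipschitz $f$, the triangle inequality gives $\limsup_j\E|w^*(V_j)-w^*(Y^*)|\le2\int|w^*-f|\,p_*$, which can be made arbitrarily small. So $w_j(V_j)\to w^*(Y^*)$ in probability. Boundedness and $\E Y^2<\infty$ give the result.
\end{proof}

Fix $k$, let $(H,U)$ be computed from its nuisance estimates, and write $\mathbb D=\P^{(k)}-\P^{(k+1)}$. Let $I_k$ be the value of $I(\id)$ on $D_{k+1}$. Then
\begin{equation}\label{eq:dec}
\P^{(k)}[\hat w^*_k(U)U]=\P^{(k+1)}[HU]-I_k+\mathbb D[\hat w^*_k(U)U].
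\end{equation}
The proof of Theorem~\ref{thm:main}, applied to $D_{k+1}$, gives $I_k=\oP(n^{-1/2})$.

Choose a nonrandom $B$ such that w.h.p.\ $|U_i|\le B$ on both folds. We can take $B=O(1)$ under (B) and $B=O(\sqrt{\log n})$ under (S). Let $d$ be the least integer with $(2\gamma B^2)^d/d!\le\lmin/n^2$. Then $d=o(\log n)$ under (B) and $d=O(\log n)$ under (S). By \eqref{eq:zero}, $\|\hat w^*_k\|^2\le C/\lmin$. So by \eqref{eq:poi}, on $[-B,B]$ the function $\hat w^*_k$ is within $C/n$ of its projection $\bar w$ on $e_0,\dots,e_{d-1}$.

Let $\mathcal V$ be the span of the functions $u\mathbf 1\{|u|\le B\}f(u)$ with $f\in\{e_0,\dots,e_{d-1},w^{*0}_k\}$. Given the nuisance estimates, this space is fixed, and the observations in the two folds are independent. Expanding in an orthonormal basis of $\mathcal V$ gives
\[
\E\sup\{(\mathbb Dv)^2:v\in\mathcal V,\ \|v\|_2\le1\}\le2K(d+1)/n .
\]
Apply this with $f=\bar w-w^{*0}_k$. In both cases,
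\[
|\mathbb D[(\hat w^*_k-w^{*0}_k)(U)U]|\le\OP\big(B\sqrt{d/n}\big)\big(\|\hat w^*_k-w^{*0}_k\|_2+C/n\big)+\OP(B/n)=\oP(n^{-1/2}).
\]
Lemma~\ref{lem:cont}, applied along almost surely convergent subsequences, gives
\begin{equation}\label{eq:w0}
\|w^{*0}_k(U)U-w^*(Y^*)Y^*\|_2=\oP(1).
\end{equation}
By the conditional Chebyshev inequality, the last term of \eqref{eq:dec} is therefore $(\P^{(k)}-\P^{(k+1)})[w^*(Y^*)Y^*]+\oP(n^{-1/2})$. These differences sum to zero over $k$. Averaging \eqref{eq:dec} and using \eqref{eq:dml} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

\textbf{Part (i).} The variable $T=\mu^A(X)-\mu^*(X)$ is bounded, and $Y^*-T$ is $\mathcal N(0,\sigma^2)$ and independent of $(A,X)$. Put $\gamma_1=\gamma/(1+2\gamma\sigma^2)$. Gaussian integration gives
\[
b(u)=e^{-\gamma_1u^2}F(u),\qquad F(z)=(1+2\gamma\sigma^2)^{-1/2}\,\E\big[he^{2\gamma_1zT-\gamma_1T^2}\big].
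\]
The function $F$ is entire and satisfies $|F(z)|\le Ce^{C|z|}$. It is not identically zero, since $b\ne0$.

Similarly $m(u):=\E\kappa(u,Y^*)\le Ce^{-\gamma_1u^2+C|u|}$. The product of $m$ and the density of $Y^*$ is at most a multiple of a centred Gaussian density with variance smaller than $\sigma^2$. Hence $\E[\kappa(u,Y^*)m(Y^*)]\le Ce^{-\gamma_2u^2}$ for some $\gamma_2>\gamma_1$. Using independent copies of $Y^*$ and $\kappa\le1$,
\begin{align*}
\langle\kappa_u,\Sigma^3\kappa_u\rangle&=\E[\kappa(u,Y_1^*)\kappa(Y_1^*,Y_2^*)\kappa(Y_2^*,Y_3^*)\kappa(Y_3^*,u)]\\
&\le\E[\kappa(u,Y^*)m(Y^*)]\,m(u)\le Ce^{-2(\gamma_1+c)u^2}
\end{align*}
for some $c>0$. Since $|b(u)|\le a(t)\|(\Sigma+t)^{3/2}\kappa_u\|$, we obtain
\[
|F(u)|\le Ca(t)\big(e^{-cu^2}+t^{3/2}e^{\gamma_1u^2}\big).
\]
Define $R$ by $4\gamma_1R^2=\log(1/t)$. Then $\max_{[R,2R]}|F|\le Ca(t)t^{c'}$ for some $c'>0$.

Fix $z_0$ with $F(z_0)\ne0$. The two-constants theorem on the slit disc $\{|z|<3R\}\setminus[R,2R]$ gives, for large $R$,
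\[
\log|F(z_0)|\le\omega_R\log\max_{[R,2R]}|F|+CR,
\]
where $\omega_R$ is the harmonic measure of the slit at $z_0$. By scaling, $\omega_R$ has a positive limit. So $\max_{[R,2R]}|F|\ge e^{-CR}=t^{o(1)}$, which proves (i).

\medskip\noindent\textbf{Part (ii).} By (i), condition (S) holds for some $\eta\le1/4$. In view of the proof of Theorem~\ref{thm:split}, it suffices to show that $I_k=\oP(n^{-1/2})$ and $\|\hat w^*_k-w^{*0}_k\|_2=\oP(1/\log n)$. Fix $k$, drop it from the notation, and condition on the nuisance estimates.

Let $\Sigma_0$, $b_0$ and $a_0$ be the analogues of $\Sigma$, $b$ and $a$ for the law of $(H,U)$. Define
\begin{gather*}
f_\lambda=(\Sigma_0+\lambda)^{-1}b_0,\qquad R_\lambda=1+\|f_\lambda\|,\qquad \|f\|_{(\lambda)}^2=\|f\|_2^2+\lambda\|f\|^2,\\
\mathcal A(\lambda)=\min_{f\in\Hs}\{\|f-w^{*0}\|_2^2+\lambda\|f\|^2\}.
\end{gather*}
The minimum is attained at $f_\lambda$, and $\mathcal A$ is increasing and bounded. In this proof, $x\lesssim y$ means that $x\le y\log^cn$ w.h.p., simultaneously over the grid. The exponent $c$ never depends on the number $p$ introduced next.

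\emph{Step 1: approximation.} For all $\delta,p>0$ and all large $n$,
\begin{equation}\label{eq:approx}
\mathcal A(n^{-\delta})\le\log^{-p}n .
\end{equation}
Indeed, let $\hat T=\mu^A-\hat\mu^*$. Then $w^{*0}(u)$ is the mean of $H$ under the law tilted by $\exp\{(u\hat T-\hat T^2/2)/\sigma^2\}$. Each derivative of $w^{*0}$ is a polynomial in tilted moments of the bounded pair $(H,\hat T)$, so it is bounded uniformly in $u$ and $n$.

Multiply $w^{*0}$ by a smooth cutoff that equals one on $[-\log n,\log n]$ and vanishes at distance one from this interval. Convolve the product with $\Omega\chi(\Omega\,\cdot)$, where $\Omega^2=2\gamma\delta\log n$ and the Fourier transform of $\chi$ is smooth, even, supported in $[-1,1]$ and equal to one near zero. The result $f$ satisfies $\|f-w^{*0}\|_2=O(\Omega^{-j})$ for every $j$. The Fourier expression for the RKHS norm gives $\|f\|^2\le Ce^{\Omega^2/(4\gamma)}\log n=Cn^{\delta/2}\log n$. This proves \eqref{eq:approx}.

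\emph{Step 2: concentration.} Let $N(\lambda)=\tr\Sigma_0(\Sigma_0+\lambda)^{-1}$. For every $d$, $N(\lambda)\le d+\lambda^{-1}\sum_{j\ge d}\E e_j(U)^2$. By \eqref{eq:poi} and the Gaussian tails of $U$, $N(\lambda)\le C\log n$ for $\lambda\ge n^{-2}$.

Let $\P'$ be the empirical measure of $D_{k+1}$, or of one of its training or validation parts. Let $\Sigma'$ and $f'_\lambda$ be the corresponding operator and ridge fit. At $\tau=\log^2n/n$, the operator $(\Sigma_0+\tau)^{-1/2}(\Sigma'-\Sigma_0)(\Sigma_0+\tau)^{-1/2}$ has expected squared Hilbert--Schmidt norm at most $CN(\tau)/(n\tau)\to0$. Since $\tau\lesssim\lmin$, it follows that, uniformly in $g\in\Hs$,
\[
\|g\|_{(\lambda)}^2\lesssim\P'g^2+\lambda\|g\|^2\lesssim\|g\|_{(\lambda)}^2 .
\]
Put $\zeta_\lambda=(\P'-\P)[\{H-f_\lambda(U)\}\kappa_U]$. As $|H-f_\lambda(U)|\le CR_\lambda$, we have $\E\|(\Sigma_0+\lambda)^{-1/2}\zeta_\lambda\|^2\le CR_\lambda^2N(\lambda)/n$. The grid has $O(\log n)$ points, so Markov's inequality gives the first bound in
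\begin{equation}\label{eq:conc}
|\langle\zeta_\lambda,g\rangle|\lesssim R_\lambda\|g\|_{(\lambda)}/\sqrt n,\qquad \|f'_\lambda-f_\lambda\|_{(\lambda)}\lesssim R_\lambda/\sqrt n .
\end{equation}
The second follows by taking the inner product of $(\Sigma'+\lambda)(f'_\lambda-f_\lambda)=\zeta_\lambda$ with $f'_\lambda-f_\lambda$. Using $\lambda\|f_\lambda\|^2\le\mathcal A(\lambda)$ and $1\lesssim n\lambda$, we obtain, for any choice of $\hat\lambda\in\Lambda$,
\begin{equation}\label{eq:fit}
\|\hat w^*\|\lesssim R_{\hat\lambda},\qquad\|\hat w^*-w^{*0}\|_2\lesssim\mathcal A(\hat\lambda)^{1/2}+n^{-1/2}.
\end{equation}
For GCV, Theorem~\ref{thm:main} shows that $\hat\lambda$ and $I_k$ are $\oP(n^{-1/2})$. Then \eqref{eq:approx} and \eqref{eq:fit} finish the proof. From now on $\hat\lambda$ is chosen by $V$-fold cross-validation.

\emph{Step 3: the consequence of cross-validation.} We show that
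\begin{equation}\label{eq:cv}
\hat\lambda\,a_0(\hat\lambda)\lesssim R_{\hat\lambda}/\sqrt n\qquad\text{if }\hat\lambda\ne\lmin .
\end{equation}
Write $\lambda=\hat\lambda$, $\ell=\lambda/q$ and $G=\ell a_0(\ell)$. Note that $R_\lambda\le R_\ell\le qR_\lambda$. For a validation measure $\P'$ and $g\in\Hs$,
\[
\P'(H-f_\ell-g)^2-\P'(H-f_\ell)^2=\P'g^2-2\ell\langle f_\ell,g\rangle-2\langle\zeta_\ell,g\rangle,\qquad|\ell\langle f_\ell,g\rangle|\le G\|g\|_{(\ell)} .
\]
From $f_\lambda-f_\ell=-(\lambda-\ell)(\Sigma_0+\lambda)^{-1}f_\ell$ we get
\[
\|f_\lambda-f_\ell\|_{(\ell)}\le(q-1)G,\qquad-\ell\langle f_\ell,f_\lambda-f_\ell\rangle\ge(1-1/q)G^2 .
\]
Let $\varepsilon=R_\ell n^{-1/2}\log^cn$ with $c$ large. By Step~2, on every split the training fit with penalty $\ell$ has excess validation loss at most $3\varepsilon^2+2G\varepsilon$ over $f_\ell$. The fit with penalty $\lambda$ has excess loss at least $2(1-1/q)G^2-2qG\varepsilon-2\varepsilon^2$. Since $\lambda$ was selected, $G\le C\varepsilon$. As $\lambda a_0(\lambda)\le qG$, this proves \eqref{eq:cv}.

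\emph{Step 4: the selected penalty is small.} Write $R=R_\lambda$. We claim that, for every $p$,
\begin{equation}\label{eq:small}
\lambda R\lesssim n^{-1/2}\log^{-p/2}n .
\end{equation}
If $\lambda\lesssim1/n$, which includes $\lambda=\lmin$, this follows from $\lambda R\le\lambda+\{\lambda\mathcal A(\lambda)\}^{1/2}$ and \eqref{eq:approx}. So assume \eqref{eq:cv}, and put $\delta=\eta^2/16$. Since $\|\Sigma_0-\Sigma\|+\|b_0-b\|\le C\epsilon_n$, the bound \eqref{eq:agrow} also holds for $a_0$.

Suppose that $R\le n^\delta$. As $a_0(\lambda)\ge2^{-3/2}\|b_0\|$ is bounded below, \eqref{eq:cv} gives $\lambda\le t_n$. Hence $a_0(\lambda)\ge n^{4\delta}/2$. A second use of \eqref{eq:cv} gives $\lambda R\lesssim n^{-1/2-2\delta}$.

Suppose instead that $R>n^\delta$. Then $\lambda\le\mathcal A(\lambda)/\|f_\lambda\|^2\le Cn^{-2\delta}$. For $t\ge\lambda$, the identity $f_\lambda=f_t+(t-\lambda)(\Sigma_0+t)^{-1}f_\lambda$ yields
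\[
R/2\le\|f_\lambda\|\le\{\mathcal A(t)/t\}^{1/2}+\sqrt t\,a_0(\lambda).
\]
Take $t=\max\{\lambda,16R^{-2}\log^{-p}n\}$, which is at most $n^{-\delta}$ for large $n$. By \eqref{eq:approx}, the first term on the right is at most $R/4$. Then \eqref{eq:cv} gives $n\lambda^2\lesssim t$. Depending on which term attains the maximum, this is either $\lambda\lesssim1/n$ or \eqref{eq:small}. The claim is proved.

By \eqref{eq:fit} and \eqref{eq:small}, $\|\rho\|=\hat\lambda\|\hat w^*\|\lesssim n^{-1/2}\log^{-p/2}n$. For $p$ large, \eqref{eq:crude} gives $I_k=\oP(n^{-1/2})$. Also $\hat\lambda\le n^{-1/2}$ w.h.p., so \eqref{eq:approx} and \eqref{eq:fit} give the required rate. \qed

\subsection{Proof of Corollary~\ref{cor:fail}}

Suppose that \eqref{eq:old} holds on every fold. It implies the logarithmic rates, so $\tilde\theta_{AMR}-\theta=\P_n\varphi_{AIPW}+\oP(n^{-1/2})$.

On the other hand, by the Cauchy--Schwarz and Markov inequalities, \eqref{eq:old} allows us to replace $\hat w^*_k$ by $w^{*0}_k$ at a cost $\oP(n^{-1/2})$. Given the nuisance estimates, $\E[w^{*0}_k(U)U]=\E[HU]=\theta+\oP(n^{-1/2})$. With \eqref{eq:w0}, this gives $\tilde\theta_{AMR}-\theta=\P_n\varphi_{AMR}+\oP(n^{-1/2})$. Hence $\sqrt n\,\P_n(\varphi_{AIPW}-\varphi_{AMR})=\oP(1)$. This contradicts the central limit theorem, because $\Delta>0$. \qed

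\subsection{Proof of Proposition~\ref{prop:opt}}

Write $\varphi=\varphi_{AIPW}$ and $\sigma_0=\sigma_{AIPW}$, and let $\bar\Phi$ be the standard normal upper tail. Since $\varphi$ is bounded, the family $\P_t$ is differentiable in quadratic mean near $0$, with continuous information $\mathcal I_t=\E[\varphi^2/(1+t\varphi)]$. Its outcome regressions are
\[
\mu_t^a=\frac{\mu^a+t\,\E[\varphi Y\mid A=a,X]}{1+t\,\E[\varphi\mid A=a,X]}.
\]
So $\theta_t$ is continuously differentiable, and $\theta'_0=\E\varphi^2=\sigma_0^2$. Fix $r'\in(r,1)$ and put $x=r'\sigma_0$. Choose $\delta$ so that $\sigma_t:=\theta'_t/\sqrt{\mathcal I_t}>x$ for $|t|<\delta$.

(i) Fix $\beta$ with $\bar\Phi(r'/r)<\beta<\bar\Phi(1)$. Let $S_N$ be the set of $t$ for which both probabilities $\P_t\{\pm\sqrt n(T_n-\theta_t)\ge x\}$ are at most $\beta$ for all $n\ge N$. Every $t$ described in (i) belongs to some $S_N$.

If $S_N$ is uncountable, it contains a point $t_0$ and points $t_j\to t_0$ with $t_j\ne t_0$. Put $n_j=\lceil4x^2/(\theta_{t_j}-\theta_{t_0})^2\rceil$. The test that selects whichever of $\theta_{t_0}$ and $\theta_{t_j}$ is nearer to $T_{n_j}$ has error probabilities with sum at most $2\beta$. But $\sqrt{n_j}\,|t_j-t_0|\to2x/\theta'_{t_0}$. By local asymptotic normality and the Neyman--Pearson lemma, the smallest possible sum tends to $2\bar\Phi(x/\sigma_{t_0})>2\beta$. This is a contradiction, so every $S_N$ is countable.

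(ii) Write $z=z_{1-\alpha/2}$ and fix $\beta$ with $\alpha<\beta<2\bar\Phi(rz/r')$. The sets
\[
F_N=\big\{t:\P_t(\sqrt n|T_n-\theta_t|>rz\sigma_0)\le\beta\text{ for all }n\ge N\big\}
\]
are closed in $(-\delta,\delta)$, by Fatou's lemma. If (ii) fails, they cover an open interval. By Baire's theorem, one of them has an interior point $t_0$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem~8.11), for the loss $\mathbf 1\{|\cdot|>rz\sigma_0\}$, says that the lower limit of the maximal risk over any neighbourhood of $t_0$ is at least $2\bar\Phi(rz\sigma_0/\sigma_{t_0})$. This exceeds $\beta$, a contradiction.

Finally, Lemma~\ref{lem:cont} shows that the oracle variance of $\P_t$ tends to $\sigma_0^2-\Delta$ as $t\to0$. The last assertion follows from (i) with $1-\Delta/\sigma_0^2<r^2<1$. \qed

\end{document}
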